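\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\textnormal{pr}}
\def\indep{\perp\!\!\!\perp}
\def\dv{\operatorname{div}}

\begin{document}
\title{\bf A bridge function approach for nonparametric bidirectional proximal causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When causation runs in one direction, proxy variables can correct for unmeasured confounding without functional form assumptions. When two variables cause each other, the existing proximal identification theorem requires linear equations for both variables and both proxies, a scalar confounder and constant effects. We remove these restrictions. Under conditional independence and completeness conditions, we identify the interventional distributions in both directions, allowing nonlinear mechanisms, unrestricted effect heterogeneity and a confounder of any dimension. The identifying formula uses a bridge function that solves a linear continuity equation in the observed density. For a confounder with $k$ levels and two proxies of equal size, we also determine the required number of proxy levels to within one: generically, $2k+1$ levels identify both effects, whereas with $2k-1$ levels neither is identified. Without feedback, $k$ levels suffice. We verify the conditions in two examples with a continuous confounder, including a linear model that violates the earlier nonlinearity condition.
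\end{abstract}

\section{Introduction}
Many questions in economics and the health sciences concern variables that influence each other. Prices and quantities, income and health, and sleep and depression are familiar pairs. An observational study typically records the equilibrium of such a system, whereas a policy decision depends on what would happen to one variable if the other were set from outside. Feedback separates these two quantities, and unmeasured common causes separate them further.

The proximal framework handles unmeasured common causes through two proxies, a negative control exposure and a negative control outcome. Following Kuroki and Pearl (2014), Miao et al.\ (2018) showed that such a pair identifies a unidirectional effect nonparametrically under completeness conditions. If the confounder has $k$ levels, proxies with $k$ levels are enough. Cui et al.\ (2024) gave a weighting formula based on a treatment bridge function. Feedback invalidates these arguments, because each proxy then affects both primary variables.

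The closest earlier work is that of Min, Zhang and Luo (2025), who introduced the bidirectional proximal model. They identify two constant effects in a linear system when the regressions of the proxies on each other and on the covariates are nonlinear, and they pose additive and nonparametric extensions as future work. Other recent results also retain linearity. They use possibly invalid instruments (Li et al., 2024; Xie et al., 2024), instruments in a latent Gaussian system with binary outcomes (Deng et al., 2026), or independent non-Gaussian components (Boushehrian et al., 2026; Mo and Zhao, 2026). The econometric literature allows nonlinear simultaneous equations with one scalar disturbance each (Matzkin, 2008; Berry and Haile, 2018), or linear equations with random coefficients (Masten, 2018), but it relies on exogenous instruments. We know of no result that allows feedback, confounded proxies and unrestricted mechanisms together.

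In this paper, we provide such a result. We first express the observed density as an average of Jacobians of two counterfactual distribution functions. This leads to a linear bridge equation, any solution of which yields the interventional distribution (Theorem~\ref{thm:bridge}). A version with weaker conditions applies to additive and linear effects. We then show that feedback with heterogeneous effects roughly doubles the number of proxy levels required (Theorem~\ref{thm:levels}). In particular, the rank conditions of the unidirectional theory do not suffice for any method.

Section~\ref{sec:method} presents the model and the identification results, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:con} discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Methodology}\label{sec:method}
\subsection{Background and Preliminaries}
Let $X$ and $Y$ be real primary variables, $Z$ and $W$ proxies, $V$ observed covariates and $U$ an unmeasured confounder. Min et al.\ (2025) take $Z$, $W$ and $U$ to be scalar and assume
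\begin{equation}\label{eq:linear}
\begin{aligned}
X&=\alpha_0+\beta_{y\to x}Y+\alpha_vV+\alpha_zZ+\alpha_uU+\epsilon_x, &
Z&=\delta_0+\delta_uU+\delta_vV+\epsilon_z,\\
Y&=\gamma_0+\beta_{x\to y}X+\gamma_vV+\gamma_wW+\gamma_uU+\epsilon_y, &
W&=\eta_0+\eta_uU+\eta_vV+\epsilon_w,
\end{aligned}
\end{equation}
with $|\beta_{x\to y}\beta_{y\to x}|<1$ and conditional mean restrictions on the errors. Their Theorem~1 identifies $\beta_{x\to y}$ if $\E(W\mid V,Z)$ is nonlinear, and $\beta_{y\to x}$ if $\E(Z\mid V,W)$ is nonlinear. Linearity makes the conditional mean of a proxy an affine function of the covariates and the conditional mean of $U$. No such relation is available once the equations are unspecified.

\subsection{Identification under a nonparametric bidirectional causal model}
We keep the same causal graph: $U$ may affect all four variables, $Z$ affects $X$, $W$ affects $Y$, and $X$ and $Y$ affect each other. The potential outcomes are
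\begin{equation}\label{eq:model}
X(y)=f(y,Z,V,U,\epsilon_x),\qquad Y(x)=g(x,W,V,U,\epsilon_y),
\end{equation}
and the observed pair solves $X=X(Y)$ and $Y=Y(X)$. The functions $f$ and $g$ are unknown, and $U,Z,W,\epsilon_x,\epsilon_y$ may have any dimension. No equations are imposed on the proxies. Everything below is conditional on $V$, which we suppress.

\begin{assumption}[Stability]\label{as:1}
The curves $X(\cdot)$ and $Y(\cdot)$ are continuously differentiable on $\R$, with $|X'|\le\rho_1$ and $|Y'|\le\rho_2$ for constants satisfying $\rho_1\rho_2<1$.
\end{assumption}
\begin{assumption}[Proxy structure]\label{as:2}
$\{X(\cdot),Z\}\indep\{Y(\cdot),W\}\mid U$.
\end{assumption}

Assumption~\ref{as:1} gives a unique equilibrium and reduces to $|\beta_{x\to y}\beta_{y\to x}|<1$ in \eqref{eq:linear}. Assumption~\ref{as:2} holds when the disturbances in the graph are independent of each other and of $U$.

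Let $p(z\mid u)$ and $p(w\mid u)$ be densities with respect to $\sigma$-finite measures $dz$ and $dw$, and define
\begin{align*}
A(x,y,z,u)&=\pr\{X(y)\le x\mid Z=z,U=u\}\,p(z\mid u),\\
B(x,y,w,u)&=\pr\{Y(x)\le y\mid W=w,U=u\}\,p(w\mid u).
\end{align*}
Subscripts $x$ and $y$ on functions of $(x,y)$ denote partial derivatives, and $\E_U$ averages $u$ over the marginal law of $U$.

\begin{assumption}[Regularity]\label{as:3}
$A$ and $B$ are twice continuously differentiable in $(x,y)$. There is a known weight $\omega(z)\ge1$ such that, for each compact $K\subset\R^2$ and each derivative $\partial$ of order one or two, $\int\omega\sup_K|\partial A|\,dz$ and $\int\sup_K|\partial B|\,dw$ are square integrable functions of $U$.
\end{assumption}

The next formula takes the place of the reduced form of a linear system.

\begin{proposition}\label{prop:density}
Under Assumptions~\ref{as:1}--\ref{as:3}, the observed density is
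\begin{equation}\label{eq:density}
p(x,y,z,w)=\E_U(A_xB_y-A_yB_x).
\end{equation}
\end{proposition}

Given $U$, the equilibrium is the intersection of two independent random curves. Formula \eqref{eq:density} is thus an instance of the product rule for intersections of independent random submanifolds (Stecconi, 2021; Mathis and Stecconi, 2022). We prove it directly under our assumptions, and we always use this version of $p$, which is continuous in $(x,y)$.

Call $q=(q_1,q_2)(x,y,z)$ \emph{admissible} if it is continuously differentiable in $(x,y)$ and, for $(x,y)$ in any compact set, $q$ and these derivatives are bounded by a multiple of $\omega(z)$. Put
\[
G_i(x,y,w)=\int q_i(x,y,z)\,p(x,y,z,w)\,dz,\qquad i=1,2.
\]
An admissible $q$ is a \emph{bidirectional bridge} if, for almost every $w$ and all $(x,y)$,
\begin{equation}\label{eq:bridge}
\partial_xG_1+\partial_yG_2=0,\qquad \int G_1(x,y,w)\,dy=p(w).
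\end{equation}
Both equations are linear in $q$ and involve only the observed law. The second reads $\E(q_1\mid X,W)=1/p(X\mid W)$, which has the form of the treatment bridge equation of Cui et al.\ (2024). The first accounts for feedback. It says that probability is conserved as the level $x$ of the intervention changes.

We call a list of derivatives $\partial_1B,\dots,\partial_JB$ \emph{complete} if, for each $(x,y)$ in a dense set and all square integrable $c_1(U),\dots,c_J(U)$,
\[
\sum_j\E_U(c_j\,\partial_jB)=0\ \text{ for almost every }w
\quad\Longrightarrow\quad c_1=\dots=c_J=0\ \text{ almost surely}.
\]
We say that $Y(\cdot)$ has a \emph{common slope} if $Y'(x)=s\{x,Y(x)\}$ for an unknown, nonrandom, continuously differentiable function $s$. This includes the additive model $Y(x)=g_0(x)+g_1(W,U,\epsilon_y)$ with $g_0\in C^2$ and $g_1$ arbitrary. In \eqref{eq:linear}, $s=\beta_{x\to y}$.

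\begin{theorem}\label{thm:bridge}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $q$ be any bidirectional bridge.

(i) Suppose that $(B_x,B_y,B_{xx},B_{xy},B_{yy})$ is complete, and that $\E\{c(U)\mid W\}=0$ implies $c(U)=0$ for square integrable $c$. Then $G_1(x,\cdot,\cdot)$ is the joint density of $\{Y(x),W\}$ for every $x$. In particular, $Y(x)$ has density
\[
p_{Y(x)}(y)=\E\{q_1(x,y,Z)\mid X=x,Y=y\}\,p(x,y).
\]

(ii) Suppose instead that $Y(\cdot)$ has a common slope and $(B_y,B_{yy})$ is complete. Then $G_2=sG_1$, so $s(x,y)$ is identified wherever $G_1(x,y,\cdot)$ is not almost everywhere zero. In the additive model,
\[
g_0'(x)=\int\Big\{\int G_2(x,y,w)\,dy\Big\}dw\qquad\text{for every }x.
\]

The same statements with $(X,Z)$ and $(Y,W)$ exchanged identify the effect of $Y$ on $X$.
\end{theorem}

Neither part imposes a form on the reverse mechanism $X(\cdot)$, and the bridge need not be unique. Its existence is a property of the observed law. A sufficient condition is that some admissible $q$ satisfies
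\begin{equation}\label{eq:latent}
\int\begin{pmatrix}q_1A_x&q_1A_y\\ q_2A_x&q_2A_y\end{pmatrix}dz=I_2
\end{equation}
for all $(x,y)$ and almost every $u$. Under a common slope a single equation suffices: $q=(q_0,sq_0)$ is a bridge if it is admissible and
\begin{equation}\label{eq:latent2}
\int q_0\,(A_x+sA_y)\,dz=1.
\end{equation}

\subsection{Proxy levels required for model \eqref{eq:model}}
Theorem~\ref{thm:bridge} asks more of the proxies than the unidirectional theory does. We now determine how much more is necessary, whatever the identification strategy.

Let $U$, $Z$ and $W$ have $k$, $m$ and $n$ levels, and write $\pi_u=\pr(U=u)>0$. Then $A$ and $B$ are $m\times k$ and $n\times k$ matrix functions of $(x,y)$. A model satisfying Assumptions~\ref{as:1} and~\ref{as:2} is \emph{smooth} if these functions are infinitely differentiable and, entrywise,
\begin{equation}\label{eq:strict}
|A_y|<\rho_1A_x,\qquad |B_x|<\rho_2B_y.
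\end{equation}
A statement holds \emph{generically} if, for each $\pi$, there is a nonzero polynomial $\Delta$ in finitely many derivatives of $A$ and $B$ such that the statement holds in every smooth model with $\Delta\ne0$ on a dense subset of the plane. For real analytic models it is enough that $\Delta\ne0$ at one point.

\begin{theorem}\label{thm:levels}
The following statements hold generically.

(i) If $m\ge2k+1$, $n\ge2k$ and $B_y$ has rank $k$ everywhere, then the laws of $\{Y(x),W\}$ and $\{X(y),Z\}$ are identified for all $x$ and $y$. They are the same in every smooth model, generic or not, with at most $k$ confounder levels and the same observed law.

(ii) If $k\le m\le2k-1$ and $k\le n\le2k$, then neither effect is identified. For each $(x,y)$ in a dense open set, $\pr\{Y(x)\le y\}$ takes all values in an open interval among smooth models with $k$ confounder levels and the same observed law. So does $\pr\{X(y)\le x\}$.
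\end{theorem}

The roles of the two proxies may be exchanged. The rank condition in (i) is the analogue of the usual rank condition on $W$. Section~S4 shows that every smooth model can be approximated by models satisfying both this condition and the condition on $\Delta$. Part (i) also applies to continuous proxies after grouping, which preserves Assumption~\ref{as:2}. Since it uses the full bilinear structure of \eqref{eq:density}, it needs fewer levels of $W$ than the linear equation in Theorem~\ref{thm:bridge}(i).

The doubling is caused by effect heterogeneity. With a common slope, $k$ levels of $Z$ and $k+1$ levels of $W$ can suffice.

\begin{proposition}\label{prop:common}
Consider smooth models with $k$ confounder levels in which $Y(\cdot)$ has a common slope. In this class, $s(x,y)$ is identified at every point where $A_x+sA_y$ and $B_y$ have rank $k$ and $(B_y,B_{yy})$ has rank greater than $k$.
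\end{proposition}

\section{Examples}\label{sec:ex}
We verify the conditions of Theorem~\ref{thm:bridge} in two settings. In each, the variables assigned a distribution are mutually independent.

\emph{(a) A linear model with scalar proxies.} Let $U$ and $\epsilon_z$ be uniform on $[-1,1]$, let $\epsilon_w$ and $\epsilon_x$ be standard normal, and let $\epsilon_y$ be an equal mixture of $N(0,2)$ and $N(0,3)$. With $|\beta_{x\to y}\beta_{y\to x}|<1$, set $Z=U+\epsilon_z$, $W=U+\epsilon_w$ and
\[
X(y)=\beta_{y\to x}y+Z+U+\epsilon_x,\qquad Y(x)=\beta_{x\to y}x+W+U+\epsilon_y.
\]
This is a case of \eqref{eq:linear}. By symmetry $\E(W\mid Z)=Z/2$, so the condition of Min et al.\ (2025) for $\beta_{x\to y}$ fails.

\emph{(b) Nonlinear effects modified by the confounder.} Let $U$ have any law on $[-1/4,1/4]$, let the four errors be standard normal, and let $Z_1,Z_2,W_1,W_2$ be uniform on $[-1/2,1/2]$. Set $Z=(U+\epsilon_z,Z_1,Z_2)$, $W=(U+\epsilon_w,W_1,W_2)$ and
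\[
X(y)=Z_1y+Z_2+U\sin y+\epsilon_x,\qquad Y(x)=W_1x+W_2+U\sin x+\epsilon_y.
\]

\begin{proposition}\label{prop:ex}
In (a), a bridge exists and the conditions of Theorem~\ref{thm:bridge}(ii) hold. In (b), bridges exist and the conditions of Theorem~\ref{thm:bridge}(i) hold in both directions.
\end{proposition}

An analyst who knew that (a) is linear could also exploit its non-Gaussian errors. Theorem~\ref{thm:bridge} recovers $\beta_{x\to y}$ without assuming that any of the four equations is linear.

\section{Conclusion}\label{sec:con}
Two proxies can identify both causal effects in a confounded feedback system without linearity, additivity or effect homogeneity. The bridge equation gives an explicit formula for a general confounder. For a confounder with $k$ levels, the generic requirement on each proxy rises from $k$ levels to about $2k$.

Several limitations remain. First, our hypotheses and those of Min et al.\ (2025) are not nested. We replace their functional forms by conditional independence, smoothness and completeness, while they need only mean restrictions on the errors and can exploit nonlinearity in $V$. Second, Theorem~\ref{thm:levels} does not cover $m=n=2k$, or designs in which one proxy has fewer than $2k$ levels and the other has more. Finally, our results concern identification. Estimation based on \eqref{eq:bridge} is a linear inverse problem whose rates remain to be studied.

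\section*{Supplementary Material}

\subsection*{S1\quad Proof of Proposition~\ref{prop:density}}
Condition on $(Z,W,U)=(z,w,u)$. By Assumption~\ref{as:2} the two curves are independent. Moreover, $F(x,y)=\pr\{X(y)\le x\}$ does not depend on $w$, and $H(x,y)=\pr\{Y(x)\le y\}$ does not depend on $z$.

Let $\psi$ be continuous with compact support on $\R$, and let $\chi(t)=\int_{-\infty}^t\psi$. Then $\E\chi\{Y(x)\}=\int\psi(1-H)\,dy$. Since $Y'$ is bounded, we may differentiate in $x$. This gives the second of the identities
\begin{equation}\label{eq:flux}
\E\psi\{Y(x)\}=\int\psi H_y\,dy,\qquad
\E[\psi\{Y(x)\}Y'(x)]=-\int\psi H_x\,dy,
\end{equation}
and the first holds because $H_y$ is the density of $Y(x)$.

By Assumption~\ref{as:1}, the map $x\mapsto x-X\{Y(x)\}$ is strictly increasing and vanishes at the equilibrium. Hence $X\le x$ exactly when $X\{Y(x)\}\le x$. Independence gives $\pr\{X\le x\mid Y(\cdot)\}=F\{x,Y(x)\}$, whose derivative is the conditional density of $X$. For $\psi$ continuous with compact support on $\R^2$, we therefore have
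\begin{align*}
\E\psi(X,Y)&=\int\E\Big(\psi\{x,Y(x)\}\big[F_x\{x,Y(x)\}+F_y\{x,Y(x)\}Y'(x)\big]\Big)dx\\
&=\iint\psi\,(F_xH_y-F_yH_x)\,dy\,dx,
\end{align*}
by \eqref{eq:flux}. Multiplying this conditional density by $p(z\mid u)p(w\mid u)$ and averaging over $u$ proves \eqref{eq:density}.\qed

\subsection*{S2\quad Proof of Theorem~\ref{thm:bridge}}
Let $\Phi(x,y,u)$ be the matrix on the left of \eqref{eq:latent}. By admissibility and Assumption~\ref{as:3}, $\Phi$ is continuously differentiable in $(x,y)$ for almost every $u$. On compact sets, $\Phi$ and its derivatives are bounded by a square integrable function of $U$. The Cauchy--Schwarz inequality then justifies, for almost every $w$, the interchanges of integration and differentiation below. Proposition~\ref{prop:density} gives
\begin{equation}\label{eq:G}
G_i=\E_U(\Phi_{i1}B_y-\Phi_{i2}B_x).
\end{equation}

(i) The first equation of \eqref{eq:bridge} becomes
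\begin{multline*}
\E_U\big\{(\partial_x\Phi_{11}+\partial_y\Phi_{21})B_y-(\partial_x\Phi_{12}+\partial_y\Phi_{22})B_x\\
+(\Phi_{11}-\Phi_{22})B_{xy}-\Phi_{12}B_{xx}+\Phi_{21}B_{yy}\big\}=0.
\end{multline*}
Apply completeness at a countable dense set of points. By continuity, all five coefficients vanish on $\R^2$ for almost every $u$. The last three give $\Phi=\lambda I_2$, and the first two then give $\lambda_x=\lambda_y=0$. Thus $G_1=\E_U\{\lambda(U)B_y\}$ with $\lambda$ square integrable.

Since $B_y\ge0$ and $\int B_y\,dy=p(w\mid u)$, the second equation of \eqref{eq:bridge} says that $\E\{\lambda(U)\mid W\}=1$. Hence $\lambda=1$ and $G_1=\E_UB_y$, which is the density of $\{Y(x),W\}$.

(ii) Under a common slope, \eqref{eq:flux} gives $B_x=-sB_y$, and so
\begin{equation}\label{eq:transport}
B_{xy}+sB_{yy}=-s_yB_y.
\end{equation}
With $\xi_i=\Phi_{i1}+s\Phi_{i2}$, equation \eqref{eq:G} reads $G_i=\E_U(\xi_iB_y)$. The first equation of \eqref{eq:bridge} becomes
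\[
\E_U\big\{(\partial_x\xi_1+\partial_y\xi_2-s_y\xi_1)B_y+(\xi_2-s\xi_1)B_{yy}\big\}=0.
\]
Completeness and continuity give $\xi_2=s\xi_1$, so $G_2=sG_1$. If $s=g_0'(x)$, integrate over $y$ and then $w$, using the second equation of \eqref{eq:bridge}.

Finally, under \eqref{eq:latent} or \eqref{eq:latent2}, equation \eqref{eq:G} gives $(G_1,G_2)=(\E_UB_y,-\E_UB_x)$. This pair satisfies \eqref{eq:bridge}, which proves the two existence criteria.\qed

\subsection*{S3\quad A counting lemma}
In Sections S3--S6 we replace $A$ by $A\operatorname{diag}(\pi)$. The observed law is then the $m\times n$ matrix
\[
P=A_xB_y^\T-A_yB_x^\T,
\]
and the targets are the vectors $A\mathbf1$ and $B\pi$. The linearization of $P$ is
\[
L(\dot A,\dot B)=\dot A_xB_y^\T-\dot A_yB_x^\T+A_x\dot B_y^\T-A_y\dot B_x^\T.
\]
Both $P$ and $L$ are invariant under affine changes of $(x,y)$ with determinant one. We may therefore move any point to the origin. We may also repeat a local argument about $\partial_y$ for each of the three directions $\partial_y$, $\partial_x$ and $\partial_x+\partial_y$. A condition on finitely many derivatives at a point is called generic if it holds off the zero set of a nonzero polynomial. In each proof, $\Delta$ is the product of the finitely many polynomials that arise.

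Let $v$ be a function with $d$ components and let $\gamma$ be a scalar function. A \emph{lower term} is a smooth multiple of $\partial_y^jv_i$, $\partial_y^j\gamma$ or $\partial_y^j\gamma_x$, for some $j\ge0$. Write $\equiv$ for equality up to sums of lower terms, and note that $\partial_y$ preserves this relation. Let $t_r=(r+1)(r+2)/2$ be the number of monomials of degree at most $r$.

\begin{lemma}\label{lem:count}
Let $E(v,\gamma)$ be a linear first-order differential operator with smooth coefficients near the origin. Suppose that some linear differential operator of order at most one, applied to $E$, gives an expression $\equiv T(v_x,\gamma_{xx})$, where the smooth matrix $T$ is injective at the origin. Let $r\ge4d+1$. Then the map from polynomials $(v,\gamma)$ of degree at most $r+1$ to the Taylor polynomial of $E$ of degree $r$ has rank greater than $dt_{r+1}$.
\end{lemma}

\begin{proof}
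After multiplying by a smooth left inverse, we may take $T=I$. Let $v=xv^\circ$ and $\gamma=x^2\gamma^\circ$, where $(v^\circ,\gamma^\circ)$ is nonzero and of degree at most $r-1$. Let $i$ be the least exponent of $x$ in $(v^\circ,\gamma^\circ)$. Every lower term is divisible by $x^{i+1}$, whereas $(v_x,\gamma_{xx})$ contains a nonzero monomial $x^iy^j$ with $i+j\le r-1$. Hence $E$ cannot vanish through degree $r$. The rank is therefore at least $(d+1)t_{r-1}$, and
\[
2\{(d+1)t_{r-1}-dt_{r+1}\}=r(r+1-4d)-6d\ge2r-6d>0.\qedhere
\]
\end{proof}

\subsection*{S4\quad Proof of Theorem~\ref{thm:levels}(i)}
Let $(\tilde\pi,\tilde A,\tilde B)$ be a smooth model with the same $P$. By splitting a level into identical copies, we may assume that it has exactly $k$ levels. Put $d=k(m+n)$ and $r=4d+1$.

\emph{Step 1: inclusion of tangent spaces.} This step follows the tangential contact method for tensor decompositions (Chiantini and Ottaviani, 2012). Let $\theta$ be the Taylor polynomial of $(A,B)$ of degree $r+1$ at the origin. The Taylor polynomial of $P$ of degree $r$ is a polynomial map $\mu(\theta)$, whose differential is the truncation $L_\theta$ of $L$.

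Let $\mathcal X$ be the Zariski closure of the complex image of $\mu$. By generic smoothness in characteristic zero, for generic $\theta$ the point $\mu(\theta)$ is smooth on $\mathcal X$ and its tangent space is $\operatorname{im}L_\theta$. The alternative model has $\mu(\tilde\theta)=\mu(\theta)$, and $\mu$ maps into $\mathcal X$. Hence $\operatorname{im}L_{\tilde\theta}\subset\operatorname{im}L_\theta$.

Let $b$ be a column of $\tilde B$, and let $e$ be the last coordinate vector of $\R^m$. Perturbing the corresponding column of $\tilde A$ by $\gamma e$ shows that the truncation of $e(\gamma_xb_y-\gamma_yb_x)^\T$ lies in $\operatorname{im}L_{\tilde\theta}$. The truncation of
\[
E=L(\dot A,\dot B)+e(\gamma_xb_y-\gamma_yb_x)^\T
\]
thus has the same image as $L_\theta$, and its rank is at most $dt_{r+1}$.

\emph{Step 2: $b_y$ lies in the column space of $B_y$.} Generically, $A_y$ and $B_y$ have rank $k$ at the origin. Near it, choose smooth left inverses $A^+$ and $B^+$ of $A_y$ and $B_y$. Also choose smooth matrices $N$ and $M$ whose rows are bases of the left null spaces of $A_y$ and $B_y$. With $v=(\dot A,\dot B)$,
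\begin{equation}\label{eq:top1}
E\equiv\dot A_xB_y^\T-A_y\dot B_x^\T.
\end{equation}
Consequently $NE(B^+)^\T\equiv N\dot A_x$ and $A^+EM^\T\equiv-(M\dot B_x)^\T$. We also have the exact identity
\[
NEM^\T=-N\dot A_y(MB_x)^\T+NA_x(M\dot B_y)^\T+Ne(\gamma_xMb_y-\gamma_yMb_x)^\T.
\]
The mixed derivatives $\dot A_{xy}$ and $\dot B_{xy}$ cancel in the combination
\begin{multline}\label{eq:top2}
\partial_x(NEM^\T)+\partial_y\{NE(B^+)^\T\}(MB_x)^\T+NA_x\partial_y(A^+EM^\T)\\
\equiv N_y\dot A_x(MB_x)^\T-NA_x(M_y\dot B_x)^\T+\gamma_{xx}Ne(Mb_y)^\T.
\end{multline}
The right side of \eqref{eq:top1} vanishes exactly when $\dot A_x=A_y\Theta$ and $\dot B_x=B_y\Theta^\T$ for a $k\times k$ matrix $\Theta$. Since $N_yA_y=-NA_{yy}$ and $M_yB_y=-MB_{yy}$, the right side of \eqref{eq:top2} then equals
\begin{equation}\label{eq:sylv}
N(A_x\Theta B_{yy}^\T-A_{yy}\Theta B_x^\T)M^\T+Ne\,c^\T,\qquad c=\gamma_{xx}Mb_y.
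\end{equation}

As a linear map of $(\Theta,c)\in\R^{k\times k}\times\R^{n-k}$, \eqref{eq:sylv} is generically injective. Indeed, $N$ and $M$ can be taken rational in $A_y$ and $B_y$, so one example suffices. Take $B_{yy}=0$, with $(B_y,B_x)$ of rank $2k$ and $(A_y,A_{yy},e)$ of rank $2k+1$. This is possible because $n\ge2k$ and $m\ge2k+1$. Then $(NA_{yy},Ne)$ and $MB_x$ have full column rank, which gives injectivity.

If $Mb_y\ne0$ at the origin, the right sides of \eqref{eq:top1} and \eqref{eq:top2} are therefore jointly injective in $(v_x,\gamma_{xx})$. Lemma~\ref{lem:count} then contradicts Step~1. Hence $Mb_y=0$. All the generic conditions used concern only $(A,B)$.

\emph{Step 3: the two models differ by a constant matrix.} Apply Step~2 in the three directions, and require also that $(B_x,B_y)$ have rank $2k$. At each point of the dense open set $O=\{\Delta\ne0\}$,
\[
b_x=B_xc_1,\qquad b_y=B_yc_2,\qquad b_x+b_y=(B_x+B_y)c_3
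\]
for some vectors $c_j$, and the rank condition forces $c_1=c_2=c_3$. Thus $\tilde B_x=B_xC$ and $\tilde B_y=B_yC$ on $O$, where $C=(B_y^\T B_y)^{-1}B_y^\T\tilde B_y$ is smooth on all of $\R^2$. Equality of mixed derivatives gives $B_xC_y=B_yC_x$. Hence $C_x=C_y=0$ on $O$, and by continuity $C$ is constant. As $B$ and $\tilde B$ vanish when $y\to-\infty$, we obtain $\tilde B=BC$.

Put $D=A-\tilde AC^\T$. Equality of the observed laws gives $D_xB_y^\T-D_yB_x^\T=0$, so $D_x=D_y=0$ on $O$ and hence everywhere. Letting $x\to-\infty$ gives $A=\tilde AC^\T$.

Now sum the rows. Letting $y\to\infty$ in $\tilde B=BC$ gives $C^\T\mathbf1=\mathbf1$, and letting $x\to\infty$ in $A=\tilde AC^\T$ gives $\pi=C\tilde\pi$. Therefore $A\mathbf1=\tilde A\mathbf1$ and $B\pi=\tilde B\tilde\pi$.\qed

\medskip
\emph{Perturbations of smooth models.} Any smooth $A$ and $B$ that satisfy \eqref{eq:strict}, and have the same limits as a given smooth model, arise from a model \eqref{eq:model}. To see this, let $X(y)$ solve $A\{X(y),y,z,u\}=\pi_up(z\mid u)\epsilon_x$ with $\epsilon_x$ uniform on $(0,1)$. Its slope is $-A_y/A_x$. Define $Y(x)$ in the same way from an independent uniform variable. In particular, smooth perturbations that are supported in a fixed disc and small in $C^1$ give smooth models.

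To prove the approximation claim after Theorem~\ref{thm:levels}, enumerate the closed discs with rational centers and radii. For each disc in turn, add to $A$ and $B$ small polynomials multiplied by a cutoff equal to one near the disc. We can thereby make $\Delta$ nonzero at the center. When $n\ge2k$, we can also give $B_y$ rank $k$ on the disc. For $k=1$ this follows from \eqref{eq:strict}. For $k\ge2$, matrices of smaller rank have codimension $n-k+1>2$, so almost every constant shift of $B_y$ avoids them on the disc. These requirements are open. Sufficiently small successive perturbations therefore converge smoothly and preserve them, together with \eqref{eq:strict} and the limits at infinity.

\subsection*{S5\quad Proof of Theorem~\ref{thm:levels}(ii)}
We construct perturbations in a small disc that leave $P$ exactly unchanged. The strategy of inverting an underdetermined operator through its formal adjoint and then applying the Nash--Moser theorem is due to Gromov (1986, Section~2.3). Let $\F$ be the field of rational functions in the entries of $A$, $B$ and their derivatives, regarded as indeterminates.

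\emph{Step 1: there is a differential operator $R$ over $\F$ with $LR=\dv$.} Here $\dv(f_1,f_2)=\partial_xf_1+\partial_yf_2$ for $m\times n$ matrix functions $f_1$ and $f_2$. Up to a sign and a transposition, the formal adjoint of $L$ is
\[
L^*\Lambda=(\Lambda_xB_y-\Lambda_yB_x,\ A_y^\T\Lambda_x-A_x^\T\Lambda_y).
\]
Put $d=mn$ and $r=4d+1$, and define $\theta$ as before. Let $L^*_\theta$ be the truncation of $L^*$ from degree $r+1$ to degree $r$. It is linear in $\theta$. We claim that, for generic $\theta$, every $\Lambda^\circ\in\ker L^*_\theta$ has zero gradient at the origin.

Take $\theta$ at which $L^*_\theta$ has maximal rank. Then $L^*_{\theta'}\Lambda^\circ\in\operatorname{im}L^*_\theta$ for every $\theta'$, since otherwise $L^*_{\theta+t\theta'}$ would have larger rank for small $t\ne0$. Fix a level $z$, and let $e_z\in\R^m$ and $e_1\in\R^k$ be coordinate vectors. Take $\theta'=(\gamma e_ze_1^\T,0)$ and put $C=e_1e_z^\T\Lambda^\circ$. It follows that the truncation of the operator $(\Lambda,\gamma)\mapsto(E_1,E_2)$, where
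\[
E_1=\Lambda_xB_y-\Lambda_yB_x,\qquad
E_2=A_y^\T\Lambda_x-A_x^\T\Lambda_y+\gamma_yC_x-\gamma_xC_y,
\]
has rank at most $dt_{r+1}$. With $v=\Lambda$, we have $E_1\equiv\Lambda_xB_y$, $E_2\equiv A_y^\T\Lambda_x$ and
\begin{multline*}
\partial_x(A_y^\T E_1-E_2B_y)+(\partial_yE_2)B_x-A_x^\T\partial_yE_1\\
\equiv A_{yy}^\T\Lambda_xB_x-A_x^\T\Lambda_xB_{yy}+\gamma_{xx}e_1e_z^\T\Lambda^\circ_yB_y.
\end{multline*}
The corresponding linear map on $\R^{m\times n}\times\R^k$,
\[
(H,c)\mapsto(HB_y,\ A_y^\T H,\ A_{yy}^\T HB_x-A_x^\T HB_{yy}+e_1c^\T),
\]
is generically injective. For an example, let $B_{yy}$ and the first column of $A_{yy}$ vanish, with $(B_x,B_y)$ of rank $n$ and $(A_y,A_{yy})$ of rank $m$. This is possible because $n\le2k$ and $m\le2k-1$. On the kernel, the first row of the third component gives $c=0$. Then $(A_y,A_{yy})^\T H(B_x,B_y)=0$, so $H=0$.

Lemma~\ref{lem:count} now forces $e_z^\T\Lambda^\circ_yB_y=0$ at the origin, for every $z$. Using the three directions, we get
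\[
\Lambda^\circ_xB_x=\Lambda^\circ_yB_y=\Lambda^\circ_xB_y+\Lambda^\circ_yB_x=0.
\]
Also $\Lambda^\circ_xB_y=\Lambda^\circ_yB_x$, because $\Lambda^\circ\in\ker L^*_\theta$. So all four products vanish. Generically $(B_x,B_y)$ has rank $n$, and the claim follows.

By the claim, appending the rows $\Lambda\mapsto\nabla\Lambda(0)$ to the matrix $L^*_\theta$ does not increase its generic rank. These rows are thus combinations of the rows of $L^*_\theta$, with coefficients rational in $\theta$. Applying this identity at each point gives $\nabla=QL^*$ for a differential operator $Q$ over $\F$. Taking formal adjoints gives $R$.

\emph{Step 2: a right inverse for the nonlinear problem.} Let $\Omega(A,B)=(AB_y^\T,-AB_x^\T)$, so that $\dv\Omega=P$. For an auxiliary $m\times n$ matrix function $S$, define
\[
\Psi(\dot A,\dot B,S)=\Omega(A+\dot A,B+\dot B)-\Omega(A,B)-(S_y,-S_x).
\]
If $\Psi=0$, the perturbation leaves $P$ unchanged.

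The linearization $\Omega'$ satisfies $\dv\Omega'=L$. Hence the operator $(T_1,T_2)=\Omega'R-I$ satisfies $\partial_xT_1+\partial_yT_2=0$. Every operator over $\F$ can be written uniquely as $\sum\partial_x^i\partial_y^j\circ c_{ij}$, with the coefficients on the right. In this form, composition on the left with $\partial_x$ or $\partial_y$ is multiplication of polynomials in two commuting variables. It follows that $T_1=\partial_yS_0$ and $T_2=-\partial_xS_0$ for some operator $S_0$ over $\F$.

Let $\mathcal V_hf=(Rf,S_0f)$, with coefficients evaluated at $(A+\dot A,B+\dot B)$, where $h=(\dot A,\dot B,S)$. Then $\mathcal V_h$ is a right inverse of the derivative $D\Psi(h)$ wherever its denominators do not vanish.

\emph{Step 3: an element of $\ker L$ that changes both effects.} Consider operators $\mathcal K=(\mathcal K^A,\mathcal K^B)$ over $\F$, of order at most $j$, that map a scalar function to a pair $(\dot A,\dot B)$. With $\F$ acting on the right, $\mathcal K\mapsto L\mathcal K$ is a linear map from a space of dimension $k(m+n)t_j$ to one of dimension $mnt_{j+1}$. Since $k(m+n)>mn$, for large $j$ there is a nonzero $\mathcal K$ with $L\mathcal K=0$.

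Both components of $\mathcal K$ are nonzero. If $\mathcal K^A=0$, then $A_y\partial_x(\mathcal K^B)^\T=A_x\partial_y(\mathcal K^B)^\T$. The matrix $A_y$ has rank $k$ over $\F$ because $m\ge k$. Comparing the highest powers of $\partial_x$ thus gives $\mathcal K^B=0$, a contradiction. The other case is the same and uses $n\ge k$.

Choose constant invertible diagonal matrices $D_1,D_2,D_3$ such that
\[
\mathbf1^\T D_1^{-1}\mathcal K^AD_3^{-1}\mathbf1\ne0,\qquad
\mathbf1^\T D_2^{-1}\mathcal K^BD_3\pi\ne0.
\]
Substitute $(D_1AD_3,D_2BD_3^{-1})$ for $(A,B)$ in the coefficients of $(D_1^{-1}\mathcal K^AD_3^{-1},D_2^{-1}\mathcal K^BD_3)$. This substitution is an automorphism of $\F$ and sends $P$ to $D_1PD_2$, so the resulting operator is again annihilated by $L$. We may therefore assume that the scalar operators $\mathbf1^\T\mathcal K^A\mathbf1$ and $\mathbf1^\T\mathcal K^B\pi$ are nonzero.

Let $\Delta$ be the product of the denominators in $R$, $S_0$ and $\mathcal K$ and the numerators of one nonzero coefficient of each of these two scalar operators, with coefficients now written on the left. Fix a point $p_0$ with $\Delta\ne0$, and a closed disc $\mathcal D$ centered there on which $\Delta\ne0$. Apply $\mathcal K$ to a function supported inside $\mathcal D$ with suitable derivatives at $p_0$. This gives $(\dot A,\dot B)\in\ker L$ for which
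\begin{equation}\label{eq:ell}
\mathbf1^\T\dot A(p_0)\mathbf1\qquad\text{and}\qquad\mathbf1^\T\dot B(p_0)\pi
\end{equation}
are both nonzero. Since $\dv\Omega'\mathcal K=0$, the factorization argument of Step~2 supplies a function $S$ supported in $\mathcal D$ such that $\kappa=(\dot A,\dot B,S)$ lies in $\ker D\Psi(0)$.

\emph{Step 4: exact solutions.} We use Theorem~III.1.1.3 of Hamilton (1982): a smooth tame map from an open subset of a tame Fr\'echet space to another such space is locally surjective if its derivative has a smooth tame family of right inverses. By Part~II of that paper, the smooth functions on $\mathcal D$ that vanish to infinite order on its boundary form a tame space, as do finite products of this space and $\R$. Moreover, nonlinear differential operators and compositions of smooth tame maps are smooth tame.

Let $\ell$ be either functional in \eqref{eq:ell}, and consider $h\mapsto\{\Psi(h),\ell(h)\}$ on these spaces. For $h$ near zero, $\kappa_h=\kappa-\mathcal V_hD\Psi(h)\kappa$ lies in $\ker D\Psi(h)$ and has $\ell(\kappa_h)\ne0$. Hence
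\[
(f,t)\mapsto\mathcal V_hf+\frac{t-\ell(\mathcal V_hf)}{\ell(\kappa_h)}\,\kappa_h
\]
is a smooth tame family of right inverses of the derivative. For every small $t$, there is therefore a small $h$ with $\Psi(h)=0$ and $\ell(h)=t$.

Extend $h$ by zero outside $\mathcal D$. By the end of Section~S4, the perturbed pair defines a smooth model. It has the same observed law, and $\pr\{X(y)\le x\}$ or $\pr\{Y(x)\le y\}$ at $p_0$, according to the choice of $\ell$, has changed by $t$.\qed

\subsection*{S6\quad Proof of Proposition~\ref{prop:common}}
Near the given point, $P=(A_x+sA_y)B_y^\T$ has rank $k$ and $\ker P=\ker B_y^\T$. Let $h(x,y)$ be a smooth local section of $\ker P$. Applying $\partial_x+s\partial_y$ to $B_y^\T h=0$ and using \eqref{eq:transport} gives
\[
Ph_x+sPh_y=0.
\]
In any other model of the class with the same $P$, both factors must also have rank $k$, so its slope satisfies the same equation. By the last rank condition, we can choose $h$ with $B_{yy}^\T h\ne0$ at the point. Then $Ph_y=-(A_x+sA_y)B_{yy}^\T h\ne0$, and the equation determines $s$.\qed

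\subsection*{S7\quad Proof of Proposition~\ref{prop:ex}}
Write $\varphi$ for the standard normal density. Assumptions~\ref{as:1}--\ref{as:3} hold by inspection, with $\omega=1$ in (a). In (b), write $z=(z_0,z_1,z_2)$ and $w=(w_0,w_1,w_2)$, and take $\omega=\exp(z_0^2/3)$.

\emph{Bridge in (a).} Put $a=x-\beta_{y\to x}y$ and $j(t)=\tfrac12e^{t^2/2}1\{|t|\le1\}$. Then
\[
A_x=\varphi(a)\,e^{az-z^2}\,e^{au-u^2}\,j(z-u).
\]
Let $J(\tau)=\int e^{\tau t}j(t)\,dt\ge1$ and let $\tau\sim N(-a,2)$. For $|z|\le2$, define
\[
\bar q=\varphi(a)^{-1}e^{z^2-az}\,\E_\tau\{e^{\tau z}/J(\tau)\}.
\]
This function is smooth in $(a,z)$, and $\int\bar qA_x\,dz=e^{au-u^2}\E_\tau e^{\tau u}=1$. Since $A_y=-\beta_{y\to x}A_x$, the function $q_0=\bar q/(1-\beta_{x\to y}\beta_{y\to x})$ gives an admissible solution of \eqref{eq:latent2}.

\emph{Completeness in (a).} Suppose that $\E_U(c_0B_y+c_1B_{yy})=0$ for almost every $w$. Let $\nu_i(du)=c_i(u)\pr(U\in du)$ and $b=y-\beta_{x\to y}x$. For $v=2,3$, put $g_v(u)=\exp\{-u^2/2+(2bu-u^2)/(2v)\}$ and
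\[
I_v(w)=\int e^{(1-1/v)uw}g_v(u)\Big\{\nu_0(du)-\frac{b-w-u}{v}\,\nu_1(du)\Big\}.
\]
These are entire functions of order at most one. The assumed identity says that $I_3(w)$ is a nonzero constant multiple of $e^{-(b-w)^2/12}I_2(w)$. By Hadamard's factorization theorem, two nonzero entire functions of order at most one with the same zeros have a ratio whose logarithm is affine. Hence $I_2=I_3=0$.

Integrate the term containing $w$ by parts in $u$. Uniqueness of Laplace transforms of compactly supported distributions gives
\[
\nu_0=\frac{b-u}{v}\,\nu_1+\frac{(g_v\nu_1)'}{(v-1)g_v},\qquad v=2,3.
\]
Subtracting yields $\nu_1'=l(u)\nu_1$ on $\R$ for an affine function $l$. The only compactly supported solution is $\nu_1=0$, and then $\nu_0=0$.

\emph{Bridge in (b).} Put $a=x-z_1y-z_2$, $h=\sin y$ and
\[
\bar q=\Big(\frac{2\pi}{1+h^2}\Big)^{1/2}\exp\Big\{\frac{(hz_0-a)^2}{2(1+h^2)}\Big\},\qquad
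q^*=z_0\bar q-\partial_{z_0}\bar q.
\]
On the support of $(z_1,z_2)$, we have $A_x=\varphi(z_0-u)\varphi(a-hu)$ and $A_y=-(z_1+u\cos y)A_x$. A Gaussian integral gives $\int\bar qA_x\,dz_0=1$, and integration by parts gives $\int q^*A_x\,dz_0=u$. Since $Z_1$ has mean zero and variance $1/12$, the functions
\[
q_1=\bar q-12z_1q^*\cos y,\qquad q_2=-12z_1\bar q
\]
satisfy \eqref{eq:latent}. They are admissible because $h^2/\{2(1+h^2)\}\le1/4<1/3$.

\emph{Completeness in (b).} Put $t=y-w_1x-w_2-u\sin x$ and $\sigma=w_1+u\cos x$. On the support of $(w_1,w_2)$, the combination of $(B_x,B_y,B_{xx},B_{xy},B_{yy})$ with coefficients $c_1(u),\dots,c_5(u)$ is
\[
\varphi(w_0-u)\varphi(t)\big\{c_2-c_1\sigma+c_3u\sin x-t(c_3\sigma^2-c_4\sigma+c_5)\big\}.
\]
Convolution with $\varphi$ is injective on finite signed measures. If the average over $U$ vanishes, the expression in braces therefore vanishes for almost every $(u,w_1,w_2)$. For fixed $u$, the pair $(\sigma,t)$ ranges over a set with nonempty interior, so all five coefficients are zero. The same injectivity shows that $\E\{c(U)\mid W\}=0$ implies $c(U)=0$. The model is symmetric, so the conditions also hold in the reverse direction.\qed

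\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Berry, S. T. and Haile, P. A. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \emph{Econometrica} 86, 289--315.
\item Boushehrian, A., Salehkaleybar, S. and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.
\item Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.} 33, 1018--1037.
\item Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.} 119, 1348--1359.
\item Deng, Y., Shuai, K. and Luo, S. (2026). Bidirectional causal inference for binary outcomes in the presence of unmeasured confounding. arXiv:2601.17695.
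\item Gromov, M. (1986). \emph{Partial Differential Relations}. Springer.
\item Hamilton, R. S. (1982). The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc. (N.S.)} 7, 65--222.
\item Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101, 423--437.
\item Li, W., Duan, R. and Li, S. (2024). Discovery and inference of possibly bi-directional causal relationships with invalid instrumental variables. arXiv:2407.11646.
\item Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Rev. Econ. Stud.} 85, 1193--1250.
\item Mathis, L. and Stecconi, M. (2022). Expectation of a random submanifold: the zonoid section. arXiv:2210.11214.
\item Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76, 945--978.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
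\item Min, J., Zhang, X. and Luo, S. (2025). A regression-based approach for bidirectional proximal causal inference in the presence of unmeasured confounding. arXiv:2507.13965.
\item Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
\item Stecconi, M. (2021). Kac--Rice formula for transverse intersections. arXiv:2103.10853.
\item Xie, F., Yao, Z., Xie, L., Zeng, Y. and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. arXiv:2407.07933.
\end{list}
\end{document}
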